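\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\II{\mathbb{I}}
\def\Id{{\rm Id}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}
\def\vt{\vartheta}
\def\qed{\hfill$\square$}

\begin{document}

\title{On the Exact Memory Cost of Estimation and the Optimality of the MME
in the Case of Poisson Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-dimensional parameter is estimated from $n$ independent inhomogeneous
Poisson processes by a randomized algorithm with $M_n$ memory states, which
reads the events once, in an order that it does not control. We show that the
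attainable accuracy is a step function of the memory, and we locate all the
steps. If $n^{(k+d)/2}\ll M_n\ll n^{(k+d+1)/2}$, then the best asymptotic risk
of a $\sqrt n$-consistent algorithm is exactly that of the method of moments
with $k$ test functions. Each additional moment therefore costs
$\frac12\log_2 n$ bits. The memory required by a given estimator is determined
by the first term of its stochastic expansion. In particular, the MLE can be
matched with $O(\log n)$ bits if and only if the model is a curved exponential
family. The last two statements are also proved for i.i.d. observations.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 62B15, 68W27.

\noindent {\sl Key words}: \textsl{Poisson process, method of moments,
stochastic expansion, finite memory, lower bound on the risk, asymptotic
efficiency.}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent Poisson processes whose intensity
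$\lambda(\vt,t)$ depends on an unknown $\vt\in\RR^d$. In a regular model the
usual estimators have a stochastic expansion which begins with
\begin{equation}\label{1}
\sqrt n\,(\bar\vt_n-\vt)=\eta_n(\psi_\vt)+o_P(1),
\end{equation}
where
\[
\eta_n(g)=\frac1{\sqrt n}\sum_{j=1}^n\int g(t)
\left[\dd X_j(t)-\lambda(\vt,t)\,\dd t\right].
\]
For the maximum likelihood estimator (MLE) we have
$\psi_\vt=\II(\vt)^{-1}\dot\lambda/\lambda$, where $\II(\vt)$ is the Fisher
information. For a method of moments estimator (MME) we have
$\psi_\vt=A(\vt)g$, where $g$ does not depend on $\vt$.

Chernoyarov, Dabye, Diop and Kutoyants \cite{CDDK} used this simple structure
to obtain non asymptotic expansions of the MME in the powers of the single
integral $\eta_n(g)$. Their reason for accepting a variance larger than that
of the MLE is that the MME is much easier to compute. This leaves two
questions. Is some other procedure equally cheap and more accurate? And how
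much more has to be paid for the accuracy of the MLE?

We answer both questions when the cost is memory. The MME keeps a few running
sums, and it is indifferent to the order of the events, so the records may be
merged, sorted or delayed. We compare it with {\it all} one-pass algorithms
with $M_n$ states, randomized or not. Their output may depend on the order,
and they are judged in the least favourable one. The results are of three
types.

{\it Limit distributions.} If $M_n=o(n^{(k+d+1)/2})$, then for a suitable
order the final state of a $\sqrt n$-consistent algorithm is asymptotically no
more informative than $k$ empirical moments. The test functions may be random,
but their law does not depend on $\vt$ (Theorem \ref{T1}).

{\it Stochastic expansion.} Let $k$ be the dimension of the space spanned by
the coordinates of all the functions $\psi_\vt$. An estimator with the
expansion \eqref{1} costs
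\begin{equation}\label{2}
\frac{k+d}{2}\,\log_2 n\quad\mbox{bits}.
\end{equation}
Any surplus of bits tending to infinity is sufficient, and no deficit tending
to infinity is possible (Theorem \ref{T2}).

{\it Risk.} Between two consecutive thresholds \eqref{2} the H\'ajek--Le Cam
bound is replaced by the risk of the best estimator based on $k$ moments, and
this bound is attained (Theorem \ref{T3}).

Thus the classical MME, for which $k=d$, is the cheapest $\sqrt n$-consistent
estimator, and nothing improves on the best choice of its test functions until
$\frac12\log_2n$ further bits are available. The restriction on the order
matters. The one-step MLE of \cite{DGK} also uses running sums and is
efficient, but it relies on the first observations being representative.

The optimal weighting of given moments is due to Hansen \cite{Ha}, and
Chamberlain \cite{Ch} proved its efficiency when only the moment restrictions
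are known. Here the model is known completely. The role of exponential
families recalls the Darmois--Koopman--Pitman theorem on exact sufficiency
\cite{Ko}. A recent online counterpart \cite{OI} concerns the exact
commutation of the natural gradient updates.

Inference with finite memory goes back to Hellman and Cover \cite{HC}; see the
survey \cite{BOS}. Leighton and Rivest \cite{LR} showed that the best mean
square error for a Bernoulli parameter with $M$ states is of order $1/M$, which
corresponds to $k=d=1$. Braverman, Garg and Woodruff \cite{BGW} proved memory
bounds of order $\log n$ for the majority of $n$ random signs, and of order
$k\log n$ for $k$ such problems. Our Lemma \ref{L2} is a statement of this kind
with the exact exponent. Wang \cite{Wa} found exact exponents for deterministic
approximate counting on worst-case inputs. The idea that a streaming algorithm
can be replaced by linear statistics is known from Li, Nguyen and Woodruff
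\cite{LNW}. Their reduction needs deletions and very long streams, and it fails
in general without them \cite{KP}. None of these works determines the limit
variance attainable with a given memory.

Our lower bounds use one random order. A small fraction of the events is
presented in batches of random composition, and the rest of the sample
compensates for the imbalance. The algorithm has to remember this imbalance,
since otherwise it acts as a large noise. A non asymptotic martingale
inequality shows that on a {\it good set} it can be remembered in at most $k$
directions.

\section{Method of Moments Estimator and finite memory}

The processes are observed on $[0,1]$, and $\Theta\subset\RR^d$ is open,
bounded and convex. A dot denotes differentiation in $\vt$, and
$\lambda_\vt=\lambda(\vt,\cdot)$. The following conditions $\mathcal L$ are
assumed throughout.
\begin{description}
\item[$\mathcal L_1.$] {\it The functions $\lambda$ and $\dot\lambda$ are
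continuous on $\bar\Theta\times[0,1]$, and $\lambda_*=\min\lambda>0$.}
\item[$\mathcal L_2.$] {\it Different points of $\bar\Theta$ give different
intensities, and the matrix
$\II(\vt)=\int\dot\lambda_\vt\dot\lambda_\vt^{\top}\lambda_\vt^{-1}\dd t$ is
nondegenerate.}
\end{description}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of
$L_2=L_2[0,1]$. The inner product
$\langle f,g\rangle_\vt=\int fg\lambda_\vt\,\dd t$ defines an equivalent norm
$\|\cdot\|_\vt$. The events of all the observations form a Poisson process
$Y_n=\sum_jX_j$ of intensity $n\lambda_\vt$.

A {\it machine} has at most $M_n$ states and reads the events one at a time.
On reading $t$ in the state $s$, it moves to a new state, whose law is a
measurable function of $(s,t)$. The estimator $\vt^\star_n\in\RR^d$ is a
function of the final state. The initial state, the transitions and the output
may depend on $n$ and on a random {\it seed} $\omega$. The seed is independent
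of the data and is not charged to the memory.

Let $\vt_n^{\star,\pi}$ be the output when the events come in the order $\pi$.
For $\Phi\ge0$ put
\[
\Ex^*_\vt\,\Phi(\vt^\star_n,Y_n)=\Ex_\vt\max_\pi
\Ex\left[\Phi(\vt_n^{\star,\pi},Y_n)\mid Y_n\right],
\]
and define $\Pb_\vt^*$ by taking indicators. The inner expectation is over the
seed and the random transitions. So the order may depend on the data, but not
on the randomness of the machine. Any random order with this property gives an
expectation not exceeding $\Ex^*_\vt$.

We shall need only a weak form of $\sqrt n$-consistency.
\begin{description}
\item[$\mathcal C.$] {\it There is a set $\Theta_0\subset\Theta$ of positive
measure such that for every $a_n\to\infty$}
\[
\int_{\Theta_0}\Pb^*_\vt\left(\sqrt n\,|\vt_n^\star-\vt|>a_n\right)\dd\vt
\longrightarrow0 .
\]
\end{description}
We shall also use a standard contiguity estimate. The likelihood ratio of the
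intensity $n\lambda_\vt+\sqrt n\,x$ with respect to $n\lambda_\vt$ has second
moment $\exp\int x^2\lambda_\vt^{-1}\dd t$. Hence, for a process $Y$ with the
first intensity and any $0\le\varphi\le1$,
\begin{equation}\label{3}
\Ex\,\varphi(Y)\le e^{\|x\|^2/(2\lambda_*)}
\left(\Ex_\vt\,\varphi(Y_n)\right)^{1/2}.
\end{equation}

Let $g=(g_1,\ldots,g_k)^\top$ be a basis of a subspace $V\subset L_2$, and put
\[
m(\vt)=\int g\lambda_\vt\,\dd t,\qquad
\mathbb G(\vt)=\int gg^\top\lambda_\vt\,\dd t,\qquad
\II_V(\vt)=\dot m(\vt)^\top\mathbb G(\vt)^{-1}\dot m(\vt).
\]
Denote by $P_V$ the orthogonal projection on $V$ for
$\langle\cdot,\cdot\rangle_\vt$, and by $\phi_\vt=\dot\lambda_\vt/\lambda_\vt$
the score. Then $\II_V(\vt)$ is the Gram matrix of the coordinates of
$P_V\phi_\vt$. An MME based on $g$ satisfies \eqref{1} with $\psi_\vt=A(\vt)g$
and $A\dot m=\Id$. The choice $A=\II_V^{-1}\dot m^\top\mathbb G^{-1}$ gives the
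limit covariance $\II_V^{-1}$.

Storing $k$ sums directly takes about $k\log_2n$ bits. However, $d$ of them
already determine the leading half of the digits of all the others.

\begin{proposition}\label{P1}
Let $A$ be continuous on an open set $\Theta_1\subset\Theta$ and satisfy
$A\dot m=\Id$ there. If $M_n/n^{(k+d)/2}\to\infty$, then there are
deterministic machines, with final state independent of the order, such that
for almost all $\vt\in\Theta_1$
\[
\sqrt n\,(\vt_n^\star-\vt)=\eta_n\left(A(\vt)g\right)+o_P(1).
\]
\end{proposition}

{\bf Proof.} For every $\vt\in\Theta_1$ the matrix $\dot m(\vt)$ has rank $d$.
So the first $d$ rows of $B\dot m(\vt)$ are linearly independent for almost
all $k\times k$ matrices $B$. By Fubini's theorem, after replacing $g,A$ by
$Bg,AB^{-1}$ we may assume that the first $d$ rows of $\dot m(\vt)$ are
independent for almost all $\vt\in\Theta_1$. Let the true value be such a
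point.

Take integers $b=b_n\to\infty$ with $b^3\le n$. Truncate $g$ at $\pm b$ and
round it to multiples of $1/b$. Call the result $g^b$, and let $m^b$ be the
corresponding mean. Then $g^b\to g$ in $L_2$, and $m^b\to m$ uniformly together
with the first derivatives. The machine stores
\begin{itemize}
\item the numbers $N_i$ of events in $[i/b,\,i/b+b^2/n)$, $0\le i<b$,
truncated at $b^3$;
\item the integers $H_j=b\int g^b_j\,\dd Y_n$, modulo $b^4n$ for $j\le d$ and
modulo $b^2\lceil\sqrt n\,\rceil$ for $j>d$.
\end{itemize}
This takes at most $(b^3+1)^b(2b^4)^kn^{(k+d)/2}$ states, which is less than
$M_n$ if $b$ grows slowly. The output is computed in three steps, and is
arbitrary if one of them is undefined.

First, before truncation $N_i/b^2$ has mean $\lambda(\vt,i/b)+o(1)$ and
variance $O(b^{-2})$, uniformly in $i$. Chebyshev's inequality gives
$\max_i|N_i/b^2-\lambda(\vt,i/b)|\to0$ in probability. By $\mathcal L$, a
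minimizer $\vt^{(0)}$ of this expression over $\bar\Theta$ is consistent.

Second, with probability tending to one there are fewer than $bn$ events. Then
$|H_j|<b^3n$, so $H_1,\ldots,H_d$ are determined by their residues. Let
$\vt^{(1)}$ be the solution of $m_j^b(\cdot)=H_j/(bn)$, $j\le d$, nearest to
$\vt^{(0)}$. By the inverse function theorem there is a ball around $\vt$ on
which the maps $(m^b_j)_{j\le d}$, for large $b$, are uniformly bi-Lipschitz.
Its image contains a ball of fixed radius around the image of $\vt$. Hence
$\vt^{(1)}-\vt=O_P(n^{-1/2})$.

Third, $H_j-bn\,m^b_j(\vt^{(1)})=O_P(b\sqrt n)$, which is small compared with
the modulus $b^2\lceil\sqrt n\,\rceil$. So the remaining $H_j$ are recovered as
well, with probability tending to one. Put
\[
\vt_n^\star=\vt^{(1)}+A(\vt^{(1)})\left[\frac H{bn}-m^b(\vt^{(1)})\right].
\]
Then
\[
\sqrt n\,(\vt^\star_n-\vt)=A(\vt^{(1)})\,\eta_n(g^b)
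+\left[\Id-A(\vt)\dot m(\vt)+o_P(1)\right]\sqrt n\,(\vt^{(1)}-\vt),
\]
and $\eta_n(g^b)-\eta_n(g)\to0$ in mean square. \qed

\section{Two non asymptotic inequalities}

The first lemma says that a martingale which moves in all directions must take
many values. It is a discrete relative of Krylov's estimate \cite{Kr}. The
potential in its proof is the maximal correlation functional of optimal
transport (see, e.g., \cite{EGH}).

\begin{lemma}\label{L1}
Let $S_0,\ldots,S_L$ be a finite Markov chain, let $p_i$ be the law of $S_i$,
and let $\mu_i=F_i(S_i)$ be a martingale with values in $\RR^q$. Put
\[
\alpha_i(s)=\min_{|e|=1}\Ex\left[\,|\langle e,\mu_{i+1}-\mu_i\rangle|
\;\big|\;S_i=s\right].
\]
Then
\[
\sum_{i=0}^{L-1}\Ex\left[p_i(S_i)^{1/q}\alpha_i(S_i)\right]
\le32\,q^{3/2}\,\Ex|\mu_L| .
\]
\end{lemma}

{\bf Proof.} Let $\Psi_i$ be the supremum of $\Ex\langle U,\mu_i\rangle$ over
all couplings of $S_i$ with a vector $U$ uniform on $[0,1]^q$. We have
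$|\Psi_i|\le\sqrt q\,\Ex|\mu_L|$, so it is enough to prove that
\begin{equation}\label{4}
\Psi_{i+1}\ge\Psi_i+\frac1{16q}\,\Ex\left[p_i(S_i)^{1/q}\alpha_i(S_i)\right].
\end{equation}
Fix a coupling of $U$ and $S_i$, and a state $s$ with $p=p_i(s)>0$. The law
$\gamma$ of $U$ given $S_i=s$ has density at most $1/p$. Let $c$ be the vector
of medians of its coordinates. The cube with centre $c$ and side $(p/2)^{1/q}$
has $\gamma$-measure at most $1/2$. Hence for some $j$
\[
\int|u_j-c_j|\,\gamma(\dd u)\ge\frac{(p/2)^{1/q}}{4q}\ge\frac{p^{1/q}}{8q}.
\]
Put $\chi(u)=\sgn(u_j-c_j)$ and $v=\int u\chi(u)\gamma(\dd u)$. Then $\chi$ has
mean zero and $|v|\ge v_j\ge p^{1/q}/(8q)$.

Let $Q$ be the law of $S_{i+1}$ given $S_i=s$, and put
\[
D(s')=\langle v,F_{i+1}(s')-F_i(s)\rangle,\qquad
\chi'=\tfrac12\left(\sgn D-\Ex_Q\,\sgn D\right).
\]
Both functions have $Q$-mean zero, and $|\chi'|\le1$. Therefore
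$(1+\chi(u)\chi'(s'))\,\gamma(\dd u)Q(s')$ is a coupling of $\gamma$ and $Q$.
Under it the mean of $\langle u,F_{i+1}(s')\rangle$ equals
\[
\int\langle u,F_i(s)\rangle\,\gamma(\dd u)+\Ex_Q\,\chi'D,
\]
and $\Ex_Q\,\chi'D=\frac12\Ex_Q|D|\ge\frac12|v|\alpha_i(s)$. The mixture of
these couplings over $s$ is a coupling of $U$ and $S_{i+1}$. This proves
\eqref{4}. \qed

For a nonnegative definite $r\times r$ matrix $C$, $r\ge q$, let $\tau(C)$ be
the sum of its $q$ smallest eigenvalues. It is the minimum of
${\rm tr}\,BCB^\top$ over the $q\times r$ matrices $B$ with orthonormal rows.
In particular, $\tau$ is concave. Put $c_q=\frac14(512q^2)^{-q}$.

\begin{lemma}\label{L2}
Let $\xi_1,\ldots,\xi_L$ be independent and uniform on $\{-1,1\}^r$, and let
$\Xi=L^{-1/2}\sum_i\xi_i$. Let $S_0$ be fixed, and let $S_i$ be obtained from
$S_{i-1}$, $\xi_i$ and independent randomness, with values in a finite set.
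Take any sets $\mathcal A_i$ of at most $c_qL^{q/2}$ states, and put
$\beta=L^{-1}\sum_{i<L}\Pb(S_i\notin\mathcal A_i)$. Then
\[
\tau\left(\Ex\,{\rm Cov}(\Xi\mid S_L)\right)\ge\frac{1-2\beta}{32}.
\]
\end{lemma}

{\bf Proof.} Denote the left side by $\tau$, and let $B$ attain the minimum in
its definition. Put $\mu_L=\Ex(B\Xi\mid S_L)$ and $\mu_i=\Ex(\mu_L\mid S_i)$.
By the Markov property, $\mu_i$ is a martingale for the filtration generated by
$(\xi_i,S_i)$, and $\mu_0=0$. The vectors
$D_i=L^{-1/2}B\xi_{i+1}-(\mu_{i+1}-\mu_i)$ are martingale differences, so
\[
\sum_{i<L}\Ex|D_i|^2=\Ex|B\Xi-\mu_L|^2=\tau .
\]
By Khinchin's inequality $\Ex|\langle e,B\xi_{i+1}\rangle|\ge1/2$ for $|e|=1$.
Hence
\[
\sqrt L\,\alpha_i(S_i)\ge\tfrac12-\sqrt L\;\Ex\left(|D_i|\mid S_i\right).
\]
Let the index $i$ be random and uniform on $\{0,\ldots,L-1\}$, and put
$x=(512q^2)^qL^{-q/2}$. Chebyshev's inequality and the bound on the size of
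$\mathcal A_i$ give
\[
\Pb\left(\sqrt L\,\alpha_i(S_i)<\tfrac14\right)\le16\tau,\qquad
\Pb\left(p_i(S_i)<x\right)\le\beta+\tfrac14 .
\]
Outside these two events $L\,p_i(S_i)^{1/q}\alpha_i(S_i)\ge128q^2$. Since
$\Ex|\mu_L|\le\sqrt q$, Lemma \ref{L1} yields
$128q^2(\frac34-\beta-16\tau)\le32q^2$. This is the claim. \qed

\section{Limit distributions}

By a random subspace of dimension at most $k$ we mean the span of $k$ random
elements of $L_2$. For fixed $\vt$ we denote by $W(f)$, $f\in L_2$, a centred
Gaussian process with covariance $\langle\cdot,\cdot\rangle_\vt$. The symbol
$\Ex_{n,f}$ refers to a machine which reads a Poisson process of intensity
$(n+\sqrt n f)\lambda_\vt$ in the random order constructed in the proof. This
order is independent of the randomness of the machine.

\begin{theorem}\label{T1}
Let the machines satisfy $\mathcal C$, and let $M_n=o(n^{(k+d+1)/2})$ for an
integer $k\ge0$. Then there are a subsequence $\mathcal N$ and a random
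subspace $V\subset L_2$ of dimension at most $k$ with the following property.

Let $\vt\in\Theta$, and let $T_n$ be functions of the seed and the final state
with values in a compact metric space. Every subsequence of $\mathcal N$ has a
further subsequence along which
\begin{equation}\label{5}
\Ex_{n,f_n}\Phi(T_n)\longrightarrow
\Ex\left[\Phi(T)\exp\left\{W(P_Vf)-\tfrac12\|P_Vf\|_\vt^2\right\}\right]
\end{equation}
for all continuous $\Phi$ and all uniformly convergent sequences $f_n\to f$ of
continuous functions. Here $W$ is independent of $V$, and the law of $(T,V,W)$
does not depend on $f$.
\end{theorem}

The exponential in \eqref{5} is the likelihood ratio of the limit experiment in
which only the moments with test functions in $V$ are observed. The theorem
applies equally when its hypotheses hold only along a subsequence.

{\bf Proof.} Put $q=k+1$. In the first three steps we fix integers $K\ge1$ and
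$r\ge\max(q,7/\lambda_*)$. Constants depending only on $r$ are denoted by
$c(r)$. Put
\[
b=r^5,\qquad L=\left\lfloor\frac n{rbK}\right\rfloor,\qquad N=KL,\qquad
\kappa=b\sqrt{N/n}.
\]
Then $bN\le n/r$ and $\kappa\to r^2$ as $n\to\infty$. We identify
$x\in\RR^r$ with the step function equal to $x_j$ on $[(j-1)/r,j/r)$, so that
$|x|=\sqrt r\,\|x\|$.

Choose $\vt_0\in\Theta$ and a set $\Theta'\subset\Theta_0$ of positive measure
such that $\sup_t|\lambda_{\vt'}-\lambda_{\vt_0}|\le1/r$ for all
$\vt'\in\Theta'$. Let $\vt'$ be uniform on $\Theta'$ and let
$\xi_1,\ldots,\xi_N$ be uniform on $\{-1,1\}^r$, all independent. Put
\[
\rho=\frac1r+\lambda_{\vt'}-\lambda_{\vt_0},\qquad 0\le\rho\le\frac2r .
\]
A Poisson process of intensity $\Lambda\ge3n/r$ is presented in three stages:
\begin{enumerate}
\item a Poisson process of intensity $n\rho$;
\item $N$ batches, which are Poisson processes of intensities $b(1+\xi_i)$;
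\item a Poisson process of intensity $\Lambda-n\rho-b\sum_{i\le N}(1+\xi_i)$.
\end{enumerate}
The pieces are independent given $\vt'$ and $(\xi_i)$, and each piece is read
from left to right. Their superposition has intensity $\Lambda$, as required.
The first two stages do not depend on $\Lambda$. Let $S_0$ be the state after
the first stage, and $S_i$ the state after the batch $i$.

{\it Step 1. A factor $n^{d/2}$ of the states is spent on remembering $\vt'$.}
Choose $a_n\to\infty$ with $M_na_n^d=o(n^{(q+d)/2})$. Consider an auxiliary
run, in which the batch $i$ is followed only by an independent Poisson process
of the nonrandom intensity $n(\lambda_{\vt_0}-1/r)-bi$. Call the run successful
if its output is within $a_n/\sqrt n$ of $\vt'$.

Given $\vt'$ and $(\xi_j)$, the total intensity in this run is
$n\lambda_{\vt'}+\sqrt n\,x$, where $x=bn^{-1/2}\sum_{j\le i}\xi_j$ and
$\Ex\|x\|^2\le r^4$. Apply \eqref{3} with $\varphi$ equal to the conditional
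probability of failure in the worst order. For any $y>0$ the probability of
failure is at most
\[
\frac{r^4}{y}+e^{y/(2\lambda_*)}
\left(\frac1{|\Theta'|}\int_{\Theta'}\Pb^*_\vt
\left(\sqrt n\,|\vt_n^\star-\vt|>a_n\right)\dd\vt\right)^{1/2},
\]
where $|\Theta'|$ is the Lebesgue measure. By $\mathcal C$, the probability of
failure tends to zero uniformly in $i$.

Let $\mathcal A_i=\mathcal A_i(\omega,\vt')$ be the set of states from which
the last part of this run leads to success with probability at least $1/2$.
Then $\Pb(S_i\notin\mathcal A_i)$ is at most twice the probability of failure.
For a fixed seed and a fixed state, the law of the output does not depend on
$\vt'$. Integrating over $\vt'$ and summing over the states, we obtain
\[
\Ex\,\#\mathcal A_i\le\frac{2M_n}{|\Theta'|}
\left(\frac{2a_n}{\sqrt n}\right)^d=o(L^{q/2}).
\]
Replace $\mathcal A_i$ by the empty set whenever it has more than $c_qL^{q/2}$
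elements. By Markov's inequality we still have
\begin{equation}\label{6}
\max_{i\le N}\Pb(S_i\notin\mathcal A_i)\longrightarrow0 .
\end{equation}

{\it Step 2. The good set.} Introduce
$\sigma=(\omega,\vt',S_0,S_L,\ldots,S_{KL})$ and
\[
\Xi_j=\frac1{\sqrt L}\sum_{(j-1)L<i\le jL}\xi_i,\qquad
\Xi=\frac1{\sqrt K}\sum_{j=1}^K\Xi_j .
\]
Note that $b\sum_i\xi_i=\sqrt n\,\kappa\,\Xi$. By the Markov property the
vectors $\Xi_j$ are independent given $\sigma$, and the conditional law of
$\Xi_j$ depends only on $\omega,S_{(j-1)L},S_{jL}$. Let
\[
C_j={\rm Cov}(\Xi_j\mid\sigma),\qquad
\bar C_j=\Ex\left(C_j\mid\omega,\vt',S_0,S_L,\ldots,S_{(j-1)L}\right),
\]
and let $C$, $\bar C$ be their averages over $j$. Thus
$C={\rm Cov}(\Xi\mid\sigma)$.

Apply Lemma \ref{L2} to each group of $L$ batches, conditionally on
$\omega,\vt'$ and the state at its beginning. Concavity of $\tau$ gives
$\tau(\bar C)\ge(1-2\bar\beta)/32$, where $\bar\beta\ge0$ and
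$\Ex\bar\beta\to0$ by \eqref{6}. The matrices $C_j-\bar C_j$ are martingale
differences, so for the Hilbert--Schmidt norm
\[
\Ex|C-\bar C|^2\le K^{-1}\Ex|\Xi_1|^4\le3r^2/K .
\]
Hence the {\it good set} $\BB=\{\tau(C)\ge1/64\}$ satisfies
\begin{equation}\label{7}
\Pb(\BB^c)\le\Pb\left(\bar\beta>\tfrac18\right)
+\Pb\left(q\,|C-\bar C|>\tfrac1{128}\right)\le\frac{c(r)}K+o(1).
\end{equation}
Let $V_n\subset\RR^r$ be spanned by $k$ measurably chosen orthogonal
eigenvectors of $C$ with the smallest eigenvalues. On $\BB$ all the other
eigenvalues are at least $1/(64q)$.

{\it Step 3. Perturbations orthogonal to $V_n$ cannot be detected.} For
$x\in\RR^r$ let $\mathsf P_x$ be the law of the Poisson process of intensity
$\max(n/r,\,3n/r+\sqrt n\,x)$. The total variation distance between Poisson
laws with intensities $\Lambda_1,\Lambda_2$ is at most
$\|\sqrt{\Lambda_1}-\sqrt{\Lambda_2}\|$. Hence
$\|\mathsf P_x-\mathsf P_{x'}\|_{TV}\le|x-x'|/2$. Put
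\[
\mathsf Q_h=\Ex\left(\mathsf P_{h-\kappa\Xi}\mid\sigma\right),\qquad
\Delta_n=\sup_{h\in\RR^r,\ h\perp V_n,\ |h|\le r}
\|\mathsf Q_h-\mathsf Q_0\|_{TV}.
\]

Recall the following form of Lindeberg's estimate. Let independent centred
vectors in $\RR^r$ have third absolute moments with sum $\Gamma$. Replacing
their sum by a Gaussian vector with the same covariance changes the mean of a
$1$-Lipschitz function by at most $c(r)\Gamma^{1/3}$. Indeed, smoothing the
function at the scale $\delta$ costs $c(r)\delta$, and replacing the terms one
at a time then costs $c(r)\Gamma\delta^{-2}$.

We apply this to $\Xi$ given $\sigma$. Here $\Ex\Gamma\le c(r)K^{-1/2}$. When
$\Xi$ is replaced by a Gaussian vector with the same conditional mean and
covariance, every $\mathsf Q_h$ changes by at most $c(r)\kappa\Gamma^{1/3}$. On
$\BB$, shifting this Gaussian vector by $h/\kappa$ with $h\perp V_n$ changes
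its law by at most $8\sqrt q\,|h|/\kappa$ in total variation. Together with
\eqref{7} this gives
\[
\limsup_{n\to\infty}\Ex\Delta_n\le c(r)K^{-1/6}+\frac{8\sqrt q}r .
\]
Choose $K=K(r)$ so that the first term is at most $1/r$. Then let
$r=r_n\to\infty$ so slowly that $r_n\le\ln n$ and
\begin{equation}\label{8}
\Ex\Delta_n\longrightarrow0 .
\end{equation}
This fixes the order used in the theorem.

{\it Step 4. Passage to the limit.} Let $g_n$ be a basis of $V_n$, orthonormal
in $L_2$. It is a random element of the $k$-th power of the unit ball of $L_2$,
which is compact and metrizable in the weak topology. Choose $\mathcal N$ along
which $g_n$ converges in law to some $g$, and let $V$ be the span of $g$.
Nothing so far depends on $\vt$ or $f$.

By Skorokhod's theorem there is a coupling in which $g_n\to g$ almost surely.
For each $n$ generate $g$ from $g_n$ according to this coupling, using
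independent randomness, and adjoin it to $\sigma$. The conditional laws above
do not change.

Fix $\vt$ and $f_n\to f$. Put $v=P_Vf$ and $h=\lambda_\vt(f-v)$. Then $h$ is
orthogonal to $V$ in $L_2$, and $\|h\|$ is bounded by a constant. Let $h_n$ be
the $L_2$-projection of $h$ on the orthogonal complement of $V_n$ in $\RR^r$.
Since $r_n\to\infty$ and $\int hg_n\,\dd t\to\int hg\,\dd t=0$, we have
$\|h_n-h\|\to0$ in probability. Moreover
$\sup_t|h_n(t)|\le|h_n|\le\sqrt r\,\|h\|\le r$ for large $n$.

Put $\lambda_n=\lambda_\vt-6/r$ and $x_n=(\lambda_\vt f_n-h_n)/\lambda_n$. For
$\Lambda=(n+\sqrt nf_n)\lambda_\vt$ the intensity of the third stage is
\[
\left[\frac{3n}r+\sqrt n\,(h_n-\kappa\Xi)\right]
+\left[\frac{3n}r-n\rho-bN\right]
+\left(n+\sqrt n\,x_n\right)\lambda_n .
\]
For large $n$ the first term is at least $n/r$ and the other two are
nonnegative. So the third stage is the superposition of three Poisson processes
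$Y',Y'',Y'''$ with these intensities. This splitting is used only in the
analysis: the machine reads the superposition. Given $\sigma$, the three
processes are independent, and $Y'$ has the law $\mathsf Q_{h_n}$. The
statistic $T_n$ is obtained from $(\sigma,Y',Y'',Y''')$ by a Markov kernel
which does not depend on $f_n$.

Replace $\mathsf Q_{h_n}$ by $\mathsf Q_0$. By \eqref{8} this changes the joint
law by $o(1)$. Only the law of $Y'''$ now depends on $f_n$. Therefore
\begin{equation}\label{9}
\Ex_{n,f_n}\Phi(T_n)=\Ex_{n,0}\left[\Phi(T_n)Z_n\right]+o(1),
\end{equation}
where
\[
\ln Z_n=\int\ln\left(1+\frac{x_n}{\sqrt n}\right)\dd Y'''
-\sqrt n\int x_n\lambda_n\,\dd t .
\]
Under $\Ex_{n,0}$ the process $Y'''$ has intensity $n\lambda_n$ and is
independent of $\sigma$. Put
$W_n(x)=n^{-1/2}\int x\,(\dd Y'''-n\lambda_n\dd t)$. We have $\|x_n-v\|\to0$ in
probability, $\|x_n\|$ is bounded, and $\sup_t|x_n|=o(\sqrt n)$. Hence the
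conditional mean of $n^{-1}\int x_n^2\,\dd Y'''$ is $\|v\|^2_\vt+o_P(1)$, and
its conditional variance tends to zero. Taylor's formula gives
\[
\ln Z_n=W_n(v)-\tfrac12\|v\|_\vt^2+o_P(1).
\]

Let $(e_j)$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_\vt$. Choose
a subsequence along which $(T_n,g,W_n(e_1),W_n(e_2),\ldots)$ converges in law
under $\Ex_{n,0}$. This choice does not involve $f$. By the central limit
theorem the limit is $(T,g,W(e_1),W(e_2),\ldots)$, with $W$ independent of $g$.

The law of $g$ does not depend on $n$, so by Lusin's theorem the measurable
function $v$ of $g$ may be included in this convergence. The error made by
replacing $W_n(v)$ with $\sum_{j\le J}\langle v,e_j\rangle_\vt W_n(e_j)$ has
mean square at most $\Ex\sum_{j>J}\langle v,e_j\rangle_\vt^2$, uniformly in
$n$. Thus $(T_n,Z_n)$ converges in law to $(T,Z)$, where
$Z=\exp\{W(v)-\frac12\|v\|_\vt^2\}$. Since $\Ex_{n,0}Z_n=\Ex Z=1$, the
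variables $Z_n$ are uniformly integrable. Now \eqref{5} follows from
\eqref{9}. \qed

\section{Stochastic expansion}

Let $\psi_\vt$, $\vt\in\Theta$, be $\RR^d$-valued functions whose coordinates
depend continuously on $\vt$ in $L_2$. Assume the usual identity
$\int\psi_\vt\dot\lambda_\vt^\top\dd t=\Id$ for the first term of a regular
estimator. The {\it rank} of $\psi$ is the dimension of the space spanned by
the coordinates of all the $\psi_\vt$. We say that the machines {\it realize}
$\psi$ if for almost all $\vt$ and all $\delta>0$
\begin{equation}\label{10}
\Pb^*_\vt\left(\left|\sqrt n\,(\vt_n^\star-\vt)-\eta_n(\psi_\vt)\right|
>\delta\right)\longrightarrow0 .
\end{equation}
For an estimator with the expansion \eqref{1}, this means that it is computed
with an error which is negligible compared with its statistical error.

\begin{theorem}\label{T2}
Let $\psi$ have finite rank $k$. It can be realized if
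$M_n/n^{(k+d)/2}\to\infty$, and it cannot be realized if
$\liminf M_n/n^{(k+d)/2}=0$. If $\psi$ has infinite rank, then machines
realizing it must satisfy $\ln M_n/\ln n\to\infty$.
\end{theorem}

{\bf Proof.} If the rank is $k$, then $\psi_\vt=A(\vt)g$ with $k$ linearly
independent functions $g_j$, a continuous $A$, and $A\dot m=\Id$. So the first
statement is Proposition~\ref{P1}.

For the other two, suppose that the machines realize $\psi$, that the rank is
at least $k$, and that $M_n=o(n^{(k+d)/2})$ along a subsequence. Condition
$\mathcal C$ follows from \eqref{10}. Theorem \ref{T1} gives a random subspace
$V$ of dimension at most $k-1$.

Fix a point $\vt$ at which \eqref{10} holds. Let $y$ be a coordinate of
$\psi_\vt$, and let $T_n\in[-\infty,\infty]$ be the same coordinate of
$\sqrt n(\vt_n^\star-\vt)$. By \eqref{10}, \eqref{3} and the central limit
theorem, the law of $T_n$ under $\Ex_{n,f}$ tends to the Gaussian law with mean
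$\langle y,f\rangle_\vt$ and variance $\|y\|_\vt^2$. Comparison with \eqref{5}
shows that $\Ex T^2=\|y\|^2_\vt$ and that, for real $a$ and continuous $f$,
\[
\Ex\left[T\exp\left\{aW(P_Vf)-\tfrac{a^2}2\|P_Vf\|^2_\vt\right\}\right]
=a\langle y,f\rangle_\vt .
\]
Differentiation at $a=0$ gives $\Ex[T\,W(P_Vf)]=\langle y,f\rangle_\vt$. Both
sides are continuous in $f\in L_2$, so we may take $f=y$. The Cauchy--Schwarz
inequality yields
\[
\|y\|_\vt^2\le\|y\|_\vt\left(\Ex\|P_Vy\|_\vt^2\right)^{1/2}.
\]
Hence $y\in V$ almost surely.

The points at which \eqref{10} holds are dense. By continuity they provide $k$
linearly independent functions $y$. This contradicts $\dim V\le k-1$. \qed

\begin{corollary}\label{C1}
The first term $\II(\vt)^{-1}\phi_\vt$ of the MLE can be realized with
$O(\log n)$ bits if and only if
\[
\ln\lambda(\vt,t)=g_0(t)+\sum_{j=1}^kc_j(\vt)g_j(t)
\]
for some finite $k$. Its cost is then \eqref{2} with the smallest such $k$.
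\end{corollary}

{\bf Proof.} The coordinates of the scores lie in a given finite-dimensional
space if and only if all the differences $\ln\lambda_\vt-\ln\lambda_{\vt_0}$
do. Apply Theorem \ref{T2}. \qed

\begin{example}{\rm Take the phase model of \cite{CDDK},
\[
\lambda(\vt,t)=2\sin(2\pi t+\vt)+3,\qquad\bar\Theta\subset(0,\pi/2).
\]
The MME studied there has $\psi_\vt(t)=\cos(2\pi t)/\cos\vt$. Its rank is one
and its cost is $\log_2n$ bits. The scores are meromorphic in $t$, and their
poles are different for different $\vt$. So they are linearly independent, and
no constant multiple of $\log n$ bits is enough for the MLE.

For the intensity $\exp\{\sin(2\pi t+\vt)\}$ the scores span a plane, and the
MLE costs $\frac32\log_2n$ bits.}
\end{example}

The theorem extends to i.i.d. observations $t_1,\ldots,t_{n'}$ whose density
$p_\vt$ satisfies $\mathcal L$. Let $\psi$ be as above with
$\lambda_\vt=p_\vt$, and let $\int\psi_\vt p_\vt\,\dd t=0$. Its rank is now
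counted modulo constants. The machine knows in advance only that
$n\le n'\le2n$. It may use the number of observations already read free of
charge. We say that it realizes $\psi$ if for almost all $\vt$
\[
\sqrt{n'}\,(\vt^\star_n-\vt)-\frac1{\sqrt{n'}}\sum_{i=1}^{n'}\psi_\vt(t_i)
\longrightarrow0
\]
in $\Pb_\vt^*$-probability, uniformly in $n'$.

\begin{corollary}\label{C2}
With these definitions Theorem \ref{T2} holds for i.i.d. observations.
\end{corollary}

{\bf Proof.} If the rank is $k<\infty$, then
$\psi_\vt=A(\vt)(g-m(\vt))$ with $k$ functions $g_j$. The proof of Proposition
\ref{P1} applies with the same registers, normalized by the actual sample size
$n'$.

For the lower bounds consider the Poisson intensity $a\,p_\vt(t)$, with the
parameter $(\vt,a)\in\Theta\times(1,2)$ of dimension $d+1$. Add to the given
machine a counter of events, stopped at $2n$, and output
$(\vt_n^\star,n'/n)$. This machine has at most $(2n+1)M_n$ states. Given their
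number $n'$, the events are i.i.d. with density $p_\vt$, and $n'/n\to a$.
Therefore the machine realizes $(\psi_\vt/a,1)$, which has rank $k+1$. Theorem
\ref{T2} gives $\liminf nM_n/n^{(k+d+2)/2}>0$ if $k$ is finite, and
$\ln M_n/\ln n\to\infty$ otherwise. \qed

\begin{example}{\rm The Cauchy location model with bounded $\Theta$ satisfies
$\mathcal L$ after the change of variable $t=\frac12+\frac1\pi\arctan x$. The
MLE and the sample median both have infinite rank. Neither can be computed to
within $o_P(n^{-1/2})$ with $O(\log n)$ bits.}
\end{example}

\section{Lower bound on the risk}

We now make no assumption on the form of the estimator. Let $w\ge0$ be
continuous and nondecreasing, for example $w(x)=x^2$, and let
$\zeta$ be a standard Gaussian vector in $\RR^d$. Put
\[
{\rm R}_n(\vt)=\Ex^*_\vt\,w\left(\sqrt n\,|\vt_n^\star-\vt|\right),\qquad
{\rm R}_V(\vt)=\Ex_\zeta\,w\left(|\II_V(\vt)^{-1/2}\zeta|\right).
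\]
If $\II_V(\vt)$ is degenerate, we set ${\rm R}_V(\vt)=\sup w$. Thus ${\rm R}_V$
is the limit risk of the optimally weighted MME with test functions in $V$.

\begin{theorem}\label{T3}
{\rm (a)} Let the machines satisfy $\mathcal C$, and let
$M_n=o(n^{(k+d+1)/2})$. Then for every probability density $p$ on $\Theta$
\begin{equation}\label{11}
\liminf_{n\to\infty}\int_\Theta{\rm R}_n(\vt)p(\vt)\,\dd\vt\ \ge\
\inf_{\dim V\le k}\int_\Theta{\rm R}_V(\vt)p(\vt)\,\dd\vt .
\end{equation}
Moreover, with $\mathcal N$ and the random subspace $V$ of Theorem \ref{T1}, for
every $\vt\in\Theta$
\begin{equation}\label{12}
\lim_{\nu\to0}\ \liminf_{n\in\mathcal N}\ \sup_{|\theta-\vt|<\nu}
{\rm R}_n(\theta)\ \ge\ \Ex\,{\rm R}_V(\vt).
\end{equation}

{\rm (b)} Let $M_n/n^{(k+d)/2}\to\infty$. For every subspace $V$ of dimension
at most $k$ there are machines such that
$\limsup{\rm R}_n(\vt)\le{\rm R}_V(\vt)$ for almost all $\vt$ and all bounded
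$w$. They satisfy $\mathcal C$ unless $\II_V$ is degenerate everywhere.
\end{theorem}

{\bf Proof.} Part (b) is Proposition \ref{P1} with
$\Theta_1=\{\det\II_V>0\}$ and $A=\II_V^{-1}\dot m^\top\mathbb G^{-1}$.

For (a), suppose first that $w$ is bounded, and put ${\rm R}_n=0$ outside
$\Theta$. Let $\gamma_\delta$ be the centred Gaussian law with covariance
$\delta^{-1}\Id$. We claim that for every $\vt\in\Theta$
\begin{equation}\label{13}
\liminf_{n\in\mathcal N}\int{\rm R}_n\left(\vt+\frac u{\sqrt n}\right)
\gamma_\delta(\dd u)\ge
\Ex\,w\left(|(\II_V(\vt)+\delta\,\Id)^{-1/2}\zeta|\right).
\end{equation}
Take a subsequence attaining the lower limit. Apply Theorem \ref{T1} to
$T_n=\sqrt n(\vt_n^\star-\vt)$, with values in $\RR^d\cup\{\infty\}$, and to
\[
f_n=\sqrt n\left(\lambda_{\vt+u/\sqrt n}/\lambda_\vt-1\right)
\longrightarrow u^\top\phi_\vt .
\]
By \eqref{5} and Fatou's lemma the left side of \eqref{13} is at least
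\[
\Ex\int w(|T-u|)\,
\exp\left\{u^\top W(P_V\phi_\vt)-\tfrac12u^\top\II_V(\vt)u\right\}
\gamma_\delta(\dd u).
\]
For fixed $(T,V,W)$, the measure against which $w$ is integrated is a multiple
of a Gaussian law with covariance $(\II_V(\vt)+\delta\,\Id)^{-1}$. Its total
mass has conditional mean one given $V$. By Anderson's lemma (see \cite{IK}),
$\Ex\,w(|x-\zeta'|)\ge\Ex\,w(|\zeta'|)$ for any centred Gaussian vector
$\zeta'$ and any $x$. This proves \eqref{13}.

As $\delta\downarrow0$, the right side of \eqref{13} increases to
$\Ex\,{\rm R}_V(\vt)$. This gives \eqref{12}. Next, integrate \eqref{13} against
$p$. Since translations are continuous in $L_1$, the shift $u/\sqrt n$ changes
the integral by $o(1)$. Fatou's lemma and the limit $\delta\downarrow0$ yield
\begin{equation}\label{14}
\liminf_{n\in\mathcal N}\int{\rm R}_n\,p\,\dd\vt\ge
\Ex\int{\rm R}_V\,p\,\dd\vt .
\end{equation}
The bounds \eqref{12} and \eqref{14} extend to unbounded $w$ by monotone
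convergence. Finally, $\mathcal N$ can be chosen inside a subsequence attaining
the lower limit in \eqref{11}, and so \eqref{14} implies \eqref{11}. \qed

Two cases deserve mention. For $k=d-1$ every $\II_V$ is degenerate, so the right
side of \eqref{11} is $\sup w$ for all $w$. With $p$ uniform on $\Theta_0$ this
contradicts $\mathcal C$. Hence {\it every $\sqrt n$-consistent estimator needs
at least of order $n^d$ states}. For $k=d$ we see that in the whole range
$n^d\ll M_n\ll n^{d+1/2}$ {\it the classical method of moments is optimal}.

\begin{example}{\rm Take the amplitude model of \cite{CDDK},
\[
\lambda(\vt,t)=\vt h(t)+\lambda_0,\qquad\vt\in(\alpha,\beta),\quad\alpha>0,
\quad\lambda_0>0,
\]
where $h$ is positive, nonconstant and continuously differentiable. By Theorem
\ref{T3}, for $n^{(k+1)/2}\ll M_n\ll n^{(k+2)/2}$ the least integrated excess of
the limit variance over that of the MLE is
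\[
\varepsilon_k=\inf_{\dim V\le k}\int_\alpha^\beta
\left(\frac1{\II_V(\vt)}-\frac1{\II(\vt)}\right)\dd\vt .
\]
We show that $c^k\le\varepsilon_k\le C\varrho^k$ for all $k\ge1$, with constants
$c,C>0$ and $\varrho<1$. Here $\phi_\vt=1/(\vt+y)$ with $y=\lambda_0/h(t)$, and
$\II-\II_V=\|\phi_\vt-P_V\phi_\vt\|^2_\vt$.

For the upper bound let $V$ consist of the polynomials in $y$ of degree less
than $k$. The expansion of $1/(\vt+y)$ in the powers of $\max y-y$ converges at
a geometric rate, uniformly in $\vt$ and $t$. Also $\II_V$ is bounded away from
zero, because $V$ contains the constants.

For the lower bound put $\delta=(\beta-\alpha)/(k+1)$ and $\vt_j=\vt+j\delta$,
where $0\le j\le k$ and $\alpha<\vt<\alpha+\delta$. For $z\in\RR^{k+1}$ write
\[
\sum_jz_j\phi_{\vt_j}=\frac{Q(y)}{\prod_j(\vt_j+y)},\qquad\deg Q\le k .
\]
Below, $c>0$ may change from one inequality to the next. We have
$|Q(-\vt_j)|=|z_j|\,\delta^kj!\,(k-j)!\ge c^k|z_j|$. On some interval the
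distribution of $y$ dominates a multiple of the Lebesgue measure. Expanding $Q$
in the Legendre polynomials of this interval, we get
$\|Q(y)\|\ge c^k\max_j|Q(-\vt_j)|$. Hence
$\|\sum_jz_j\phi_{\vt_j}\|\ge c^k|z|$.

If $\dim V\le k$, some unit vector $z$ makes this combination orthogonal to
$V$. Therefore $\sum_j{\rm dist}(\phi_{\vt_j},V)^2\ge c^k$, and integration over
$\vt$ gives $\varepsilon_k\ge c^k$.

Thus, in this model, coming within $\varepsilon$ of the variance of the MLE
costs of order $\ln(1/\varepsilon)\ln n$ bits.}
\end{example}

\section{Discussion}

The results give a precise sense to the computational advantage of the MME. Its
loss of efficiency cannot be avoided by any algorithm which has the same memory
and accepts the events in any order. The design of an optimal algorithm reduces
to the approximation of the family of scores by a subspace of given dimension.

Several questions remain. Lemmas \ref{L1} and \ref{L2} hold for every sample
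size, but the theorems are asymptotic, and we have not estimated the rates of
convergence. We have not found the best risk in the critical windows
$M_n\asymp n^{(k+d)/2}$. The upper bounds hold for almost all $\vt$, and
attaining them uniformly in $\vt$ may need more memory. Finally, our order uses
the positivity of the intensity, and the proof concerns perturbations of size
$n^{-1/2}$. Cusp and change-point models, in which the MLE converges faster,
need a separate argument.

\end{document}
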